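# When Is a Learned Gate Safe? The Training Dynamics of Deep Safe Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Safe Multi-Task Learning (DSMTL) gives each task a learned convex gate between a public encoder and a private one. Its guarantees against negative sharing hold at a global minimizer of a nonconvex objective. We ask whether gradient training delivers them, and how long it takes. The answer depends on the link that maps the trained gate parameter into $[0,1]$. One integral of the link decides whether every convergent run with overparametrized private encoders is safe. For linear private encoders and convex losses, the same integral gives a per-task convergence bound, for any smooth public network and any other tasks. Let $D$ be the distance from a private encoder's initialization to its single-task optimum. A directly trained gate has a sharp threshold at $D=1/\sqrt6$, above which a second task can cause permanent negative sharing. A sigmoid gate always recovers, but its worst-case slowdown is $e^{D^2/2+O(\log D)}$. The slowdown is doubly exponential for a probit gate and linear for a gate with linear odds. The same types of failure occur when all encoders share one initialization.

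## 1 Introduction

Multi-Task Learning (MTL) trains several tasks together so that they can share a representation [1]. Sharing can leave a task worse off than it would be alone. Yue et al. [2] call this *negative sharing* and call a model that avoids it *safe*. Their DSMTL model feeds the decoder of task $t$ with
$$\alpha_tf_S(\mathbf x)+(1-\alpha_t)f_t(\mathbf x),$$
where $f_S$ is a public encoder, $f_t$ is a private encoder, and $\alpha_t\in[0,1]$ is learned. Setting $\alpha_t=0$ recovers Single-Task Learning (STL). Hence a global minimizer of the joint objective has average training loss no larger than STL [2, Theorem 3].

This argument does not show that training finds the safe configuration, and there is a reason to doubt it. The gradient of the private encoder carries the factor $1-\alpha_t$. If the public encoder is better early on, the gate moves toward it and slows down the branch that was meant to protect the task. Conflicting tasks can then hold the public encoder at a poor compromise.

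We therefore ask: *does joint gradient training make each task safe, and at what cost in time?* The answer depends on a choice that [2] leaves open, the parametrization $\alpha_t=\sigma(a_t)$. For the sigmoid, the mechanism is simple to state. While a task is doing worse than its single-task optimum, the quantity
$$\text{gate logit}+\tfrac12\,(\text{distance of the private weights from that optimum})^2$$
decreases, whatever the public encoder does. Every link has such a potential, and it determines the worst case.

Our main contributions are as follows.

- We give an integral test on the link that is necessary and sufficient for the safeness of all convergent, overparametrized runs of the deep model (Theorems 1 and 3).
- For linear private encoders and convex losses, we prove global per-task guarantees, an $O(\log T/T)$ last-iterate rate in the realizable case, and an exact threshold for permanent negative sharing (Theorems 2 and 3).
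- We show that the slowdown in these bounds really occurs, and that it persists under a common initialization (Theorems 4 and 5). A small change of link reduces it from exponential to linear.
- We extend the sigmoid guarantee to gradient descent and to the expected loss under stochastic gradient descent (Theorems 6 and 7).

## 2 Related Work

Learned combinations of shared and private branches appear in cross-stitch networks [3], multi-gate mixtures of experts [4], and DSMTL [2]. Shazeer et al. [5] observe that an early preference of a gate reinforces itself. In federated learning, Deng et al. [6] mix a local and a global model and propose gradient updates for the mixing weight, but their convergence analysis keeps that weight fixed. Pillutla et al. [7] prove convergence to stationarity for models with shared and personal parameters. Stationarity does not imply safeness here, since the private gradient vanishes at $\alpha_t=1$.

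The closest analyses concern one softmax mixture of free vectors fitted to one target. Varre et al. [8] show that gradient flow polarizes the mixing weights. Xu et al. [9] prove that, under the square loss, the flow fits the target and keeps all weights bounded away from zero. Other guarantees for jointly trained gates and experts rely on specific data models [10, 11]. In [8, 9], whichever branch wins the gate can fit the target. In DSMTL the winning branch is also pulled by other tasks, and this causes the phenomena studied here (Remark 4).

Slow escape from a saturated softmax is known in policy optimization [12, 13], and Mei et al. [12] propose a polynomial transform as a remedy. Our linear-odds link follows that idea. Our potential combines the distance argument of online gradient descent [14] with a cancellation similar to the balancedness laws of homogeneous networks [15]. To our knowledge, the potential, the integral test and the matching bounds are new.

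## 3 Definitions

We first specify how a gate is parametrized.

**Definition 1 (Link).** A *link* $\sigma:I\to[0,1]$ is one of the following.

1. An increasing bijection from $I=\mathbb R$ onto $(0,1)$ with $\sigma(0)=\frac12$. Its derivative is positive and locally Lipschitz, and $\sigma(1-\sigma)\le c_\sigma\sigma'$ on $(-\infty,0]$ for some constant $c_\sigma$.
2. The *clipped link* $\sigma(a)=\frac12+a$ on $I=[-\frac12,\frac12]$, with $c_\sigma=\frac14$. This amounts to training $\alpha$ directly and projecting onto $[0,1]$.

**Definition 2 (Critical Distance and Slowdown).** For a link $\sigma$, let
$$\psi(a)=\int_0^a\frac{\sigma(b)(1-\sigma(b))}{\sigma'(b)}\,db,\qquad \psi_{\max}=\sup_I\psi,\qquad D_\sigma=\sqrt{2\psi_{\max}}.$$
The link is *locking* if its *critical distance* $D_\sigma$ is finite. For $0\le D<D_\sigma$, define the *slowdown* $\Lambda$ and its integral $B$ by
$$\Lambda(D)=\frac1{1-\sigma(\psi^{-1}(D^2/2))},\qquad B(D)=\int_0^D r\Lambda(r)\,dr.$$
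For $D\ge D_\sigma$, set $\Lambda(D)=\infty$.

**Table 1.** Five links. The entries are computed in Appendix A.1.

| Link | $\sigma(a)$ | $D_\sigma$ | $\Lambda(D)$ |
|---|---|---|---|
| Clipped | $\frac12+a$ | $1/\sqrt6$ | $\infty$ for $D\ge1/\sqrt6$ |
| Gumbel | $1-2^{-e^a}$ | finite | $\infty$ for large $D$ |
| Probit | normal distribution function | $\infty$ | $\exp(\Theta(e^{D^2}))$ |
| Sigmoid | $e^a/(1+e^a)$ | $\infty$ | $1+e^{D^2/2}$ |
| Linear odds | sigmoid for $a\le0$, $\frac{1+a}{2+a}$ for $a\ge0$ | $\infty$ | $1+\sqrt{1+D^2}$ |

**Definition 3 (Eventual Safeness).** Let $L_t^{\rm STL}$ be the infimum of the single-task training loss of task $t$. Let $\Delta_t(s)$ be the training loss of task $t$ at time $s$ of joint training, minus $L_t^{\rm STL}$. Training is *eventually safe* on task $t$ if $\liminf_{s\to\infty}\Delta_t(s)\le0$.

**Remark 1.** For a convergent run, eventual safeness on every task means that the limit achieves *empirically individual safe multi-task learning* in the sense of [2].

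## 4 Joint Learning as a Gradient Flow

### 4.1 The Architecture

Let $\omega$, $\theta_t$ and $\phi_t$ be the weights of the public encoder, the private encoder and the decoder, for tasks $t=1,\dots,m$. Stack the outputs of the two encoders on the training inputs of task $t$ into vectors $u_t(\omega)$ and $v_t(\theta_t)$. The gate outputs
$$z_t=\alpha_tu_t+(1-\alpha_t)v_t,\qquad\alpha_t=\sigma(a_t).$$
The training loss of task $t$, including its decoder, is $L_t(z_t,\phi_t)$.

### 4.2 The Training Dynamics

We run gradient flow in all parameters on $\mathcal L=\sum_tL_t$, starting from $a_t=0$. Averaging over tasks instead of summing would only rescale time. With $g_t=\nabla_zL_t$ and $J_t=\partial v_t/\partial\theta_t$,
$$\dot\theta_t=-(1-\alpha_t)J_t^\top g_t,\qquad \dot a_t=-\sigma'(a_t)\langle g_t,u_t-v_t\rangle.\tag{1}$$
For the clipped link, $\dot a_t$ is replaced by zero when it points out of $I$, and differential identities hold for almost every time.

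## 5 Analyses

In this section we prove upper bounds and then show that they are sharp. All proofs are in the appendix.

### 5.1 Preliminary

**Assumption 1.** The maps $u_t,v_t,L_t$ have locally Lipschitz derivatives, and $L_t\ge0$.

We use the following standard facts (see [16] for the projected case). The flow is unique and exists for all time. On bounded time intervals it depends continuously on parameters of the objective. Finally, $-\dot{\mathcal L}$ equals the squared speed of the full parameter vector, so
$$\sum_t\dot a_t^2\le-\dot{\mathcal L},\qquad |a_t(T)|\le\sqrt{T\mathcal L(0)}.\tag{2}$$

Our rates need a second assumption, which is made task by task.

**Assumption 2 (for task $t$).** The decoder is fixed, $L_t$ is convex in $z$, $v_t$ is affine in $\theta_t$, and $L_t\circ v_t$ has a minimizer.

Under Assumption 2, let $\theta_t^*$ be the minimizer nearest to $\theta_t(0)$. Put $v_t^*=v_t(\theta_t^*)$ and $D_t=\|\theta_t(0)-\theta_t^*\|$. We call the task *realizable* if no choice of weights and gate gives a loss below $L_t^{\rm STL}$. This holds if the private encoder can reach zero loss. It also holds if both encoders range over the same affine class.

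Assumption 2 places no condition on the public network. The joint objective is nonconvex in general, even when both encoders are linear.

**Lemma 1.** *Under Assumption 1,*
$$\frac{d}{ds}\psi(a_t)=-(1-\alpha_t)\langle g_t,z_t-v_t\rangle.\tag{3}$$
*If Assumption 2 also holds for task $t$, then $P_t=\psi(a_t)+\frac12\|\theta_t-\theta_t^*\|^2$ satisfies*
$$\dot P_t=-(1-\alpha_t)\langle g_t,z_t-v_t^*\rangle\le-(1-\alpha_t)\Delta_t.\tag{4}$$

### 5.2 Analysis on Safeness

The first theorem allows deep encoders and trainable decoders.

**Theorem 1.** *Suppose Assumption 1 holds and the link is not locking. If $\omega,\theta_t,\phi_t,\alpha_t$ converge, then $J_t^\top g_t=0$ at the limit, even if $\alpha_t\to1$.*

*Suppose moreover that $L_t=\ell_t\circ h_t$, where $h_t$ is a differentiable decoder and $\ell_t$ is convex and differentiable. If $(\partial_zh_t)J_t$ has full row rank at the limit, then the limiting predictions minimize $\ell_t$. In particular, training is eventually safe on task $t$.*

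**Remark 2.** The rank condition is the usual notion of overparametrization. Theorem 3 shows that the conclusion fails for every locking link. Thus safeness of all such runs is equivalent to $\psi_{\max}=\infty$.

The next theorem needs neither convergence nor a rank condition.

**Theorem 2.** *Suppose Assumption 1 holds, Assumption 2 holds for task $t$, and $D_t<D_\sigma$.*

*(i) If $\Delta_t\ge0$ on $[0,T]$, then $1-\alpha_t\ge1/\Lambda(D_t)$ on $[0,T]$, and*
$$\int_0^T\Delta_t\,ds\le B(D_t)+2c_\sigma|a_t(T)|.$$

*(ii) If the link is not locking, or if task $t$ is realizable, then training is eventually safe on task $t$.*

*(iii) If every task satisfies the hypotheses and is realizable, then $G=\sum_t\Delta_t$ satisfies, for all $T>0$,*
$$G(T)\le\frac{1+2\sum_tB(D_t)+4c_\sigma^2\,m\log(1+TG(0))}{T}.$$

**Remark 3.** Single-task gradient flow has excess loss at most $D_t^2/(2T)$, and $D^2/2$ is the value of $B(D)$ when $\Lambda\equiv1$. For the sigmoid and linear-odds links, $c_\sigma=1$ and, respectively,
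$$B(D)=\frac{D^2}2+e^{D^2/2}-1,\qquad B(D)=\frac{D^2}2+\frac{(1+D^2)^{3/2}-1}3.$$
One can also slow the gate down. When $I=\mathbb R$, multiplying its learning rate by $\gamma$ is equivalent to using the link $\sigma(\sqrt\gamma\,a)$, whose slowdown is $\Lambda(\sqrt\gamma\,D)$. A sigmoid gate trained at relative rate $1/D^2$ therefore has constant slowdown.

### 5.3 Analysis on Sharpness

Our lower bounds use *linear instances*, in which $u_t=\omega$ and $v_t=\theta_t$ are free vectors of the same dimension and each $L_t$ is convex with minimum zero. These are linear encoders with a single training input. They satisfy both assumptions, all tasks are realizable, and the rank condition of Theorem 1 holds.

**Theorem 3.** *Let the link be locking and let $D>D_\sigma$. There is a one-dimensional linear instance with two quadratic tasks and $D_1=D$ such that all encoder weights and both gates $\alpha_t$ converge, and*
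$$\lim_{s\to\infty}\Delta_1(s)>0,\qquad\lim_{s\to\infty}\Delta_2(s)>0.$$

Together with Theorem 2(ii), this makes $D_\sigma$ an exact threshold. A realizable task that starts closer than $D_\sigma$ to its optimum is eventually safe in any company. At any larger distance, one other task can harm it permanently.

We next turn to time. Let $K_\sigma=\int_0^{\sup I}(1-\sigma)^2/\sigma'$. This equals $1$ for the sigmoid and is finite for the probit link.

**Theorem 4.** *For every link and every $D>0$, each of the following occurs in a one-dimensional linear instance with two unit-curvature quadratic tasks and $D_1=D_2=D$.*

*(i) Both excess losses are at least $D^2/32$ until time $\frac23\Lambda(D/2)$.*

*(ii) Provided $D^2>2+2K_\sigma$, both excess losses are at least $1/(2D^2)$ until time $\frac23\Lambda\big(\sqrt{D^2-2-2K_\sigma}\big)$.*

**Remark 4.** Apart from the logarithmic term in Theorem 2(iii), the worst-case size of $T\,G(T)$ for two realizable tasks is therefore

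- $\Theta(D^3)$ for linear odds,
- $e^{D^2/2+O(\log D)}$ for the sigmoid,
- $\exp(\Theta(e^{D^2}))$ for the probit link.

On the instances of Theorem 4, STL has excess loss $\frac12D^2e^{-2s}$. Since $\Lambda(D)\to\infty$ for every link, no fixed link matches STL up to a constant factor.

At least two tasks are needed for these effects. In a linear instance with $m=1$, the function $\frac12\|u-v^*\|^2+\frac12\|v-v^*\|^2$ has derivative at most $-\Delta$, whatever the gate does.

**Remark 5.** In [2], $\alpha_t$ is read as a measure of how useful the public encoder is to task $t$. By Theorem 2(i), a value $1-\alpha_t<1/\Lambda(D_t)$ does certify that the task has at some time beaten its single-task optimum. Less extreme values can mislead. In Theorem 4(ii), the sigmoid gate reaches $1-\alpha_t\le e^{2-D^2/2}$, although the two tasks have opposite labels and the public encoder never moves.

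### 5.4 Analysis on a Common Initialization

The preceding examples start the encoders at different points, whereas the experiments in [2] use a pretrained backbone. Starting all encoders at one point does not remove the problem.

**Theorem 5.** *For every link and all sufficiently large $D$, there is a two-dimensional linear instance with three tasks in which all four encoders start at the origin, $\max_tD_t\le D$, and*
$$\sup_{s>0}\,s\,\Delta_1(s)\ge\tfrac14\Lambda(D/300).$$
*If $\Lambda(D/300)=\infty$, then $\liminf_{s\to\infty}\Delta_1(s)>0$.*

For STL the same supremum is at most $D^2/2$. We have not optimized the constant $300$.

## 6 Discrete-Time Training

For the sigmoid, $\psi(a)=a$. The potential is then linear in the gate parameter, so the gate update adds no discretization error to it. In this section we fix one task, drop its index, use the sigmoid, and update $(\theta,a)$ simultaneously with step size $\eta$ from $a_0=0$. The public encoder may be updated by any method.

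**Theorem 6.** *Suppose Assumption 2 holds, $\nabla L$ is $\beta$-Lipschitz, and $v^*$ is a global minimizer of $L$. Let the public outputs $u_k$ be any bounded sequence. If $\eta\beta\|J\|^2\le1$, then gradient descent satisfies $a_k\le D^2/2$ for all $k$, and*
$$\sum_{k<N}\Delta_k\le\frac{1+e^{D^2/2}}\eta\Big(\frac{D^2}2+2\log(1+CN)\Big)$$
*for a constant $C$ independent of $N$.*

The step-size condition is the standard single-task one. It involves neither the public encoder nor the curvature in the gate parameter.

For stochastic training, let the private encoder be $J(\mathbf x)\theta$ with $\|J(\mathbf x)\|\le1$. Start at $\theta_0=0$ and project $\theta$ onto the ball of radius $D\ge1$ after each step. Assume the loss of each example is convex and $1$-Lipschitz in the gate output. Step $k$ uses a fresh example, independent of the past. The public encoder $u_k(\cdot)$ is determined by the past and satisfies $\|u_k(\mathbf x)\|\le D$. Let $\bar\Delta_k$ be the expected loss of the $k$th model minus the least expected loss of a single-task model in the ball.

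**Theorem 7.** *Let $0<\delta<1$, $\lambda=\log(e/\delta)$ and $\eta=1/(6D\sqrt{n\lambda})$. With probability at least $1-\delta$, either $\bar\Delta_k<0$ for some $k<n$, or*
$$\frac1n\sum_{k<n}\bar\Delta_k\le6D\big(1+e^{(D^2+1)/2}\big)\Big(\frac{D^2+1}2+\log(1+\sqrt n)\Big)\sqrt{\frac\lambda n}.$$

**Remark 6.** The guarantee for joint learning in [2, Theorem 4] concerns the average over tasks at a global minimizer. Theorem 7 concerns one task and the iterates actually produced. The best iterate may differ from task to task.

## 7 Conclusion

Containing STL as a special case does not make a gated model safe under gradient training. Whether training recovers from an early preference for the public encoder, and how long recovery can take, is governed by the integral $\psi$ of the link. A directly trained gate can lock permanently, a sigmoid gate can take exponentially long, and linear odds give a polynomial bound.

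Our rates assume an affine private encoder and a fixed decoder. For the fully deep model we have only the qualitative Theorem 1. We do not treat adaptive optimizers such as Adam, which [2] uses and which rescale small gradients. Extending the rates in these directions remains open.

## References

[1] R. Caruana. Multitask learning. *Machine Learning*, 1997.

[2] Z. Yue, F. Ye, Y. Zhang, C. Liang, and I. W. Tsang. Deep safe multi-task learning. arXiv:2111.10601.

[3] I. Misra, A. Shrivastava, A. Gupta, and M. Hebert. Cross-stitch networks for multi-task learning. In *CVPR*, 2016.

[4] J. Ma et al. Modeling task relationships in multi-task learning with multi-gate mixture-of-experts. In *KDD*, 2018.

[5] N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. In *ICLR*, 2017.

[6] Y. Deng, M. M. Kamani, and M. Mahdavi. Adaptive personalized federated learning. arXiv:2003.13461.

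[7] K. Pillutla et al. Federated learning with partial model personalization. In *ICML*, 2022.

[8] A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.

[9] S. Xu, M. Deng, and T. Zeng. Softmax routing dynamics in mixture-of-experts models: Collapse and recovery. arXiv:2610.39442.

[10] F. Liao and A. Kyrillidis. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205.

[11] A. Candocia, A. Varma, and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184.

[12] J. Mei et al. Escaping the gravitational pull of softmax. In *NeurIPS*, 2020.

[13] G. Li et al. Softmax policy gradient methods can take exponential time to converge. In *COLT*, 2021.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

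[15] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

[16] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

## Appendix A: Proofs

### A.1 Auxiliary Facts and Proof of Lemma 1

*Table 1.* For the clipped link, $\psi_{\max}=\int_{1/2}^1\alpha(1-\alpha)\,d\alpha=\frac1{12}$. For the Gumbel link, $\psi'=(1-e^{-x})/x$ with $x=e^a\log2$, which is integrable over $a\ge0$. For the probit link, the Mills ratio gives $\psi'(a)=1/a+O(a^{-3})$. Hence $\psi(a)=\log a+O(1)$, while $-\log(1-\sigma(a))\sim a^2/2$. For the sigmoid, $\psi(a)=a$. For linear odds and $a\ge0$, we have $\psi(a)=((1+a)^2-1)/2$ and $1/(1-\sigma)=2+a$.

*A second primitive.* Let $\chi(a)=\int_0^a(1-\sigma)/\sigma'$. For $a\ge0$ and $r\ge0$, the definitions give
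$$\psi(a)\ge\max\{\chi(a)/2,\ \chi(a)-K_\sigma\},\qquad \psi(a)\ge r^2/2\ \Longrightarrow\ 1-\sigma(a)\le1/\Lambda(r),\tag{5}$$
where $1/\infty=0$.

*Positivity.* Suppose $\dot x=A(s)x+b(s)$, where $A$ is locally bounded with nonnegative off-diagonal entries and $b\ge0$. Then $x(0)\ge0$ implies $x(s)\ge0$. This follows by adding a multiple of the identity to $A$ and applying Picard iteration.

*Proof of Lemma 1.* Drop the task index. By (1) and $z-v=\alpha(u-v)$,
$$\psi'(a)\dot a=-\alpha(1-\alpha)\langle g,u-v\rangle=-(1-\alpha)\langle g,z-v\rangle.$$
At the endpoints of the clipped link, both sides vanish. This proves (3). If $v$ is affine, then $J(\theta-\theta^*)=v-v^*$, so
$$\frac d{ds}\tfrac12\|\theta-\theta^*\|^2=-(1-\alpha)\langle g,v-v^*\rangle.$$
Adding the two identities and using convexity gives (4). ∎

### A.2 Proof of Theorem 1

Along a convergent run, $\langle g_t,z_t-v_t\rangle$ is bounded. Suppose $\int_0^\infty(1-\alpha_t)\,ds<\infty$. Then $\psi(a_t)$ is bounded above by (3). Since $\psi_{\max}=\infty$, this bounds $1-\alpha_t$ away from zero, a contradiction. So the integral diverges.

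Let $\zeta=\lim J_t^\top g_t$. If $\zeta\ne0$, then eventually $\langle\zeta,\dot\theta_t\rangle\le-\frac12(1-\alpha_t)\|\zeta\|^2$, and $\theta_t$ cannot converge. Hence $\zeta=0$. Under the additional hypotheses, $\zeta=((\partial_zh_t)J_t)^\top\nabla\ell_t$, so full row rank gives $\nabla\ell_t=0$. Convexity finishes the proof. ∎

### A.3 Proof of Theorem 2

(i) Drop the task index. By (4), $P$ is nonincreasing on $[0,T]$, so $\psi(a)\le P\le D^2/2$. Put $\kappa(p)=\Lambda(\sqrt{2\max\{p,0\}})$. Then $1/(1-\alpha)\le\kappa(P)\le\Lambda(D)$, and (4) gives $\Delta\le-\kappa(P)\dot P$. Since $\kappa=2$ on $(-\infty,0]$,
$$\int_0^T\Delta\,ds\le\int_{P(T)}^{D^2/2}\kappa(p)\,dp\le B(D)+2\max\{-P(T),0\}.$$
Finally, $P\ge\psi(a)\ge-c_\sigma|a|$.

(ii) Suppose $\Delta\ge\varepsilon>0$ for all $s\ge s_1$. Under either hypothesis, $P(s_1)<\psi_{\max}$. After $s_1$ we have $\psi(a)\le P\le P(s_1)$, so $1-\alpha$ is bounded away from zero. By (4), $P$ then decreases at least linearly. This contradicts $P(s)\ge-c_\sigma\sqrt{s\mathcal L(0)}$, which follows from (2).

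(iii) The function $G$ is nonnegative and differs from $\mathcal L$ by a constant, so it is nonincreasing. We may assume $G(0)>0$. Put $s_0=1/G(0)$, $Q=\int_0^TG\,ds$ and $H=\log(1+T/s_0)$. By (2) and integration by parts,
$$\int_0^T(s+s_0)\sum_t\dot a_t^2\,ds\le-\int_0^T(s+s_0)\dot G\,ds\le1+Q.$$
The Cauchy–Schwarz inequality gives $\sum_t|a_t(T)|\le\sqrt{mH(1+Q)}$. Summing (i) over tasks,
$$Q\le\sum_tB(D_t)+2c_\sigma\sqrt{mH(1+Q)}\le\sum_tB(D_t)+\frac{1+Q}2+2c_\sigma^2mH.$$
Rearrange and use $TG(T)\le Q$. ∎

### A.4 Proof of Theorem 3

The second task will drag the public encoder so slowly that the first task stays almost optimal, and $P_1$ is almost conserved. Choose $0<\rho<\kappa<D$ with
$$\kappa^2/2+\rho D<D^2/2-\psi_{\max},\tag{6}$$
and put $\varepsilon=\rho^2/(2D+1)^2$. Take
$$L_1(z)=\tfrac12z^2,\quad L_2(z)=\tfrac\varepsilon2(z+1)^2,\quad u(0)=D,\quad v_1(0)=-D,\quad v_2(0)=3D.$$

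*Signs.* Let $r_1=-z_1$ and $r_2=z_2+1$, so $r_1(0)=0$ and $r_2(0)=2D+1$. The flow gives
$$\dot u=\alpha_1r_1-\varepsilon\alpha_2r_2,\qquad\dot v_1=(1-\alpha_1)r_1,\qquad\dot v_2=-\varepsilon(1-\alpha_2)r_2.$$
Each $\dot\alpha_t$ is a locally bounded multiple of $r_t$. Hence, for locally bounded $k_1,k_2$,
$$\dot r_1=-k_1r_1+\varepsilon\alpha_1\alpha_2r_2,\qquad\dot r_2=\alpha_1\alpha_2r_1-k_2r_2.$$
By positivity, $r_1,r_2\ge0$. So $v_1$ is nondecreasing and $v_2$ is nonincreasing. Also $r_1\le\rho$, because $\mathcal L\le\mathcal L(0)=\rho^2/2$.

*Task 1.* The equality in (4) reads $\dot P_1=-r_1\dot v_1$. If $v_1$ reached $-\kappa$, then at that time
$$\psi_{\max}+\kappa^2/2\ge P_1\ge D^2/2-\rho D,$$
contrary to (6). So $v_1<-\kappa$ always. It follows that $\alpha_1(u-v_1)=z_1-v_1>\kappa-\rho>0$, so $\alpha_1$ is nondecreasing and at least $\frac12$. From $\alpha_1u=z_1-(1-\alpha_1)v_1\le(1-\alpha_1)D$ we get $u\le D$.

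*Task 2.* While $v_2\ge D$, the gate $\alpha_2$ is nondecreasing, and (3) gives
$$\frac d{ds}\psi(a_2)=\alpha_2(v_2-u)(-\dot v_2)\ge\tfrac12(v_2-D)(-\dot v_2).$$
If $v_2$ reached $D$, integration would give $\psi_{\max}\ge D^2$, contrary to (6). So $v_2>D$ always.

*The limit.* The quantities $v_1,v_2,\alpha_1,\alpha_2$ are monotone and bounded, so they converge. Then $\dot u=-(\alpha_1^2+\varepsilon\alpha_2^2)u+b(s)$ with $b$ convergent. Hence $u$ converges and $\dot u\to0$. In the limit, $\alpha_1r_1=\varepsilon\alpha_2r_2$ with $\alpha_1,\alpha_2\ge\frac12$, so $r_1$ and $r_2$ are both zero or both positive. If $r_1=0$, then $\alpha_1u=-(1-\alpha_1)v_1\ge0$. This gives $z_2\ge0$ and $r_2\ge1$, a contradiction. So both are positive. ∎

### A.5 Proof of Theorem 4

For $0<\delta<D/2$, take
$$L_1(z)=\tfrac12(z-\delta)^2,\quad L_2(z)=\tfrac12(z+\delta)^2,\quad u(0)=0,\quad v_1(0)=-v_2(0)=\delta-D.$$
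By symmetry and uniqueness, $u\equiv0$, $v_1=-v_2=:v$ and $a_1=a_2=:a$. With $r=\delta-(1-\alpha)v$, both excess losses equal $r^2/2$, and
$$\dot v=(1-\alpha)r,\qquad\dot a=-\sigma'(a)\,rv.$$
While $v\le0$, we have $r\ge\delta$, $a$ is nondecreasing, and $\chi(a)+v^2/2$ is constant. This remains true for the clipped link, since everything stops when $\alpha=1$.

Therefore, while $v\in[-\delta,0]$,
$$\chi(a)\ge\frac{(D-\delta)^2-\delta^2}2=\frac{D(D-2\delta)}2,\qquad r\le\frac{3\delta}2.$$
For (i), take $\delta=D/4$ and $D'=D/2$. For (ii), take $\delta=1/D$ and $D'=\sqrt{D^2-2-2K_\sigma}$. In both cases (5) gives $\psi(a)\ge D'^2/2$, and hence $\dot v\le3\delta/(2\Lambda(D'))$ on this range. So $v$ needs time at least $\frac23\Lambda(D')$ to cross $[-\delta,0]$. Until it does, both excess losses are at least $\delta^2/2$. ∎

### A.6 Proof of Theorem 5

Two mirror-image tasks first drive their private encoders apart. A third task then moves the public encoder to a point that attracts both gates. This produces the situation of Theorem 4.

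Put $R=D/5>40$. For $\varepsilon,\varepsilon'\ge0$, let
$$L_1(x,y)=\tfrac12(R-x+10y)_+^2+\tfrac\varepsilon2(1-y)^2,\qquad L_2(x,y)=L_1(x,-y),$$
$$L_3(x,y)=\tfrac{\varepsilon'}2(5R-x)_+^2.$$
These vanish at $(R+10,1)$, $(R+10,-1)$ and $(5R,0)$, so $\max_tD_t\le D$.

By symmetry, $u=(\xi,0)$, $v_1=(p,q)$, $v_2=(p,-q)$, $v_3=(w,0)$ and $a_1=a_2=:a$. Write $\alpha=\sigma(a)$ and $z_1=(x,y)=(\alpha\xi+(1-\alpha)p,\ (1-\alpha)q)$. Put
$$f=(R-x+10y)_+,\qquad h=\varepsilon'\big(5R-\alpha_3\xi-(1-\alpha_3)w\big)_+.$$
The flow gives
$$\dot\xi=2\alpha f+\alpha_3h,\quad\dot p=(1-\alpha)f,\quad\dot q=(1-\alpha)\big(\varepsilon(1-y)-10f\big),\quad\dot w=(1-\alpha_3)h.$$
So $\xi,p,w$ are nonnegative and nondecreasing. By (1), $E=\chi(a)+q^2/2$ satisfies
$$E(0)=0,\qquad\dot E\ge(\xi-p)\dot p.\tag{7}$$
Equality holds except when the clipped link is projected at $\alpha=0$, which can only increase $\dot E$.

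We have $\frac d{ds}(\xi-w)=2\alpha f+(2\sigma(a_3)-1)h$, and $\dot a_3$ is a nonnegative multiple of $\xi-w$. Positivity, applied to $(\xi-w,a_3)$, gives $\xi\ge w$ and $\alpha_3\ge\frac12$. Consequently,
$$\dot\xi\ge\tfrac{\varepsilon'}2(5R-\xi)_+,\qquad h=0\ \text{ when }\xi\ge10R.\tag{8}$$

*Step 1: $\varepsilon=\varepsilon'=0$.* Whenever $\varepsilon=0$, we have $q=-10p$ and
$$x-10y=\alpha\xi+101(1-\alpha)p.\tag{9}$$
Let $S=101p-\xi$. Then $\dot S=(101-103\alpha)f$, and $\dot a$ is a nonpositive multiple of $S$. As long as $\alpha<0.98$, $S$ is nondecreasing and $a$ is nonincreasing. Hence $S\ge0$ and $\alpha\le\frac12$ always.

While $101p\le5R/6$, equation (9) gives $f\ge R/6$, so $\dot p\ge R/12$. Thus at some finite time $T_1$ we have $5R/6<101p<R$, and so $\xi<R$.

*Step 2: $\varepsilon=0<\varepsilon'$.* By continuous dependence, fix $0<\varepsilon'\le1/2500$ so that these strict inequalities still hold at $T_1$.

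We bound $p$ using (9). At times when $\dot p>0$ and $\alpha<0.9$, we have $p<R/10.1$. At times when $\dot p>0$ and $\alpha\ge0.9$, we have $\xi<R/0.9$ and $\dot p\le\dot\xi/18$. Therefore, at all times,
$$p\le R/10.1+R/16.2<R/6.$$
By (8), there is $T_2>T_1$ with $\xi(T_2)=4.5R$. At that time $f<R/6$ by (9), and $L_3\le R^2/200$. Hence at $T_2$,
$$4R<\xi<5R,\qquad p<R/6,\qquad q<-R/40,\qquad\mathcal L<R^2/25.\tag{10}$$

*Step 3: $\varepsilon>0$.* Fix $\varepsilon>0$ so small that (10) still holds at $T_2$. Note that $\Delta_1\ge\varepsilon/2$ whenever $q\le0$. If $q$ never returns to $0$ after $T_2$, both conclusions follow. Otherwise, let $T_3$ be its first return.

On $[T_2,T_3]$, $f>0$ implies $x<R$, and hence $p<R$ and $\alpha\xi<R$. So $p\le R<\xi$ on this interval, and $E$ is nondecreasing there by (7). When $\xi\ge10R$, we have $h=0$, and $f>0$ forces $\alpha<\frac1{10}$, so $\dot\xi\le\dot p$. Thus $\xi\le11R$ on $[T_2,T_3]$.

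Take $s_1\in(T_2,T_3)$ with $q(s_1)=-R/40$. There are two cases.

- If $p(s_1)\ge R/3$, then (7) and (10) give $E(s_1)\ge4R\cdot R/6-R^2/2=R^2/6$.
- If $p(s_1)<R/3$, then $f^2\le\mathcal L<R^2/25$ gives $4R/5<x-10y\le\alpha\xi+R/3+R/4$ at $s_1$. So $\alpha\xi>R/5$ and $\alpha>1/55$. Hence $E(s_1)\ge R^2/3200-C_\sigma$, where $C_\sigma=-\chi(\sigma^{-1}(1/55))>0$.

In both cases, $E\ge R^2/3200-C_\sigma$ on $[s_1,T_3]$.

Let $s_2\in(s_1,T_3)$ be the last time at which $q=-1$. On $[s_2,T_3]$ we have $q\in[-1,0]$. For large $D$, therefore,
$$\chi(a)\ge\frac{D^2}{80000}-C_\sigma-\frac12\ge\Big(\frac D{300}\Big)^2.$$
By (5), $\dot q\le2\varepsilon/\Lambda(D/300)$ on this interval. Since $q$ increases by $1$, $\Lambda(D/300)$ must be finite and $T_3\ge\Lambda(D/300)/(2\varepsilon)$. Combining this with $\Delta_1(T_3)\ge\varepsilon/2$ finishes the proof. ∎

### A.7 Proof of Theorem 6

Let $P_k=a_k+\frac12\|\theta_k-\theta^*\|^2$. Expanding one step gives
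$$P_{k+1}-P_k=-\eta(1-\alpha_k)\langle g_k,z_k-v^*\rangle+\tfrac12\eta^2(1-\alpha_k)^2\|J^\top g_k\|^2.\tag{11}$$
Smoothness, convexity and $\nabla L(v^*)=0$ give $\langle g_k,z_k-v^*\rangle\ge\Delta_k+\|g_k\|^2/(2\beta)$. By the step-size condition,
$$P_{k+1}\le P_k-\eta(1-\alpha_k)\Delta_k.$$
Hence $a_k\le D^2/2$ and $\|\theta_k-\theta^*\|^2\le D^2-2a_k$. Summing gives
$$\eta\sum_{k<N}\Delta_k\le(1+e^{D^2/2})(D^2/2-a_N).$$

It remains to bound $-a_N$. Both $\|g_k\|$ and $\|u_k-v_k\|$ are at most a constant times $1+\|\theta_k-\theta^*\|$. So, with constants independent of $k$,
$$a_k-a_{k+1}\le C_1e^{a_k}(1+D^2-2a_k)\le C_2e^{a_k/2}.$$
The right side is bounded, so $e^{-a_{k+1}/2}\le e^{-a_k/2}+C$. Thus $-a_N\le2\log(1+CN)$. ∎

### A.8 Proof of Theorem 7

Let $\theta^*$ minimize the expected single-task loss over the ball, and define $P_k$ as above. Put $X_k=(1-\alpha_k)\langle g_k,z_k-v^*\rangle$, evaluated at the $k$th example. Projection does not increase the distance to $\theta^*$, so the computation (11) gives
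$$P_{k+1}\le P_k-\eta X_k+\eta^2/2.$$
We have $|X_k|\le2D$, and convexity gives $\mathbb E[X_k\mid\text{past}]\ge(1-\alpha_k)\bar\Delta_k$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$, for all $N\le n$,
$$a_N+\eta\sum_{k<N}(1-\alpha_k)\bar\Delta_k\le\frac{D^2}2+\eta D\sqrt{8n\lambda}+\frac{n\eta^2}2\le\frac{D^2+1}2.\tag{12}$$

Suppose this event occurs and $\bar\Delta_k\ge0$ for all $k<n$. Then $a_k\le(D^2+1)/2$ throughout, so $1-\alpha_k\ge1/(1+e^{(D^2+1)/2})$. Also $|a_{k+1}-a_k|\le2\eta D\alpha_k\le1$, which gives $e^{-a_{k+1}}\le e^{-a_k}+4\eta D$. Hence $-a_n\le\log(1+\sqrt n)$. Substituting both bounds into (12) with $N=n$ and dividing by $\eta n$ proves the claim. ∎
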